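# Extracting I.I.D. Samples of the Generic Graph from Observational Network Data

Claude

*Autonomous unpublished manuscript*

**Abstract.** The generic graph of Spohn, Henckel and Maathuis identifies causal effects under interference as if the units were i.i.d. We ask whether a single network actually contains an i.i.d. sample from this graph, and how many units must be discarded to obtain one. For finite-valued interference features, we give a selection rule whose output is close in total variation to an i.i.d. sample from the generic model with randomized features. The structural equations are arbitrary and may involve hidden variables. For every network on $N$ units and polynomially small error, an explicit graph parameter determines the optimal worst-case loss up to a factor of order $\sqrt{\log N}$. On $d$-regular networks this loss is $N^{2/3}d^{1/3}$. All but $o(N)$ units can be kept, whatever the features, if and only if the network has $o(N^2)$ edges. Under this condition, methods for i.i.d. data apply as black boxes with no first-order loss of sample size.

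## 1 Introduction

Most of graphical causal inference assumes independent and identically distributed (i.i.d.) observations. Interference breaks this assumption, since the treatment of one unit enters the outcomes of others. Spohn et al. (2023) recover the identification part of the theory. They summarize the treatments of other units by interference features and stack the units into one *generic graph*, which is a causal graph for each unit. Inference remains a separate problem. They solve it for least squares in a linear outcome model, when the dependency graph has maximal degree $o(N^{1/4})$. They leave nonlinear models, front-door and instrumental variable estimators for future work.

We ask whether all such extensions can be obtained at once, by selecting units that form an i.i.d. sample from the generic graph. Two obstacles arise. First, independent units are scarce: in a $d$-regular network, an independent set of the dependency graph has at most $N/(d+1)$ members. A larger selection must remove the dependence by looking at the treatments. Second, a selection that keeps almost all units must reproduce the observed frequencies of the features. These frequencies are functions of the treatments, whereas features and treatments are independent in the generic graph.

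We overcome the first obstacle and determine the cost of the second. Let $d_i^H$ be the number of parents of unit $i$ outside a set $H$ of units. For polynomially small error and worst-case features, the number of units that must be discarded is, up to a factor of order $\sqrt{\log N}$,

$$
\sqrt N+\min_H\Big\{|H|+\Big(\sum_{i\notin H}\sqrt{d_i^H}\Big)^{2/3}\Big\}.
$$

This holds for every network, and the lower bound covers every selection rule. The quantity is $o(N)$ exactly when the average degree is $o(N)$, so hubs and complete dependency graphs are allowed. On regular networks we also determine the trade-off between loss and error, which has two regimes.

In its aim, the closest work is arXiv:2612.49079, which bounds the total variation distance from independence for a subsample of a large networked population. That subsample is chosen independently of the data, while ours is adaptive and contains almost everyone. Coding estimators and independent-set designs use nonadjacent units (Besag, 1974; Tchetgen Tchetgen et al., 2021; Cai et al., 2024), and Zhang et al. (2022) select units to remove bias. Thams et al. (2023) resample data that are already i.i.d. in order to apply a test as a black box under an intervention.

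Limit theorems for particular network estimators are available under maximal degree conditions (Ogburn et al., 2024; Emmenegger et al., 2022) and in graphon models (Li and Wager, 2022). The former two also allow continuous features and covariate spillovers, which we do not. We know of no earlier result that extracts an i.i.d. sample of size $N-o(N)$ under interference, or that determines the optimal loss.

Section 2 defines the problem. Section 3 gives the selection rule and the lower bounds, and Section 4 applies them to global treatment effects. All proofs are in the appendix.

## 2 Preliminaries

### 2.1 Explicit Models with Interference Features

Let $I$ be a directed network on the units $1,\dots,N$, without loops. We write $|I|$ for its number of edges and $\mathcal N_i$ for the parents of $i$. Every unit whose treatment enters the features of $i$ counts as a parent of $i$.

**Assumption 1.** There is a recursive structural equation model (SEM) on generic variables, some of which may be hidden. Its graph $\mathcal G$ contains a root $X$, taking values in a set $\mathcal X$ of size $K$, and a binary treatment $W$ that is not a descendant of $X$. Each unit follows this SEM, with error vectors $\epsilon_i$ that are i.i.d. across units, except that

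$$
X_i\leftarrow h_i(W_j:j\in\mathcal N_i).
$$

The network $I$ and the functions $h=(h_i)$ are known. The unknown probability $p=\mathbb P(W=1)$ lies in $[p_0,1-p_0]$, for a known $p_0\in(0,1/4]$.

Here $\mathcal G$ is the generic graph. For finite-valued features, this extends Assumption 2 of Spohn et al. (2023) to nonlinear equations, mediators and hidden variables.

Let $V_i$ be the observed row of unit $i$, which includes $W_i$ and $X_i$, and let $\bar W=(W_1,\dots,W_N)$. There are functions $f,g$, common to all units, with $W_i=f(\epsilon_i)$ and $V_i=g(\epsilon_i,X_i)$.

**Example 2.1.** Arrange the units in pairs, let $X_i$ be the treatment of the partner of $i$, and let $p=1/2$. The generic graph implies that $W$ and $X$ are independent. However, each product $(2W_i-1)(2X_i-1)$ occurs twice in the data. Pearson's statistic therefore converges to $2\chi^2_1$, and the 5% test rejects this true independence with limiting probability about 17%. Keeping one unit per pair repairs the test but loses half the data.

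### 2.2 Target Samples

For a distribution $\mu$ on $\mathcal X$, let $P_\mu$ be the law of $g(\epsilon,X)$ when $X\sim\mu$ is independent of $\epsilon$. This is the generic SEM under $\mathrm{do}(X\sim\mu)$. It has the same graph, the same confounding and the same joint effects of $(W,X)$ for every $\mu$.

**Definition 2.2 (Extractor).** An *extractor* with *loss* $\ell$ and *error* $\delta$ is a randomized rule that maps the data to a distribution $\hat\mu$ on $\mathcal X$ and to distinct units $i_1,\dots,i_n$, where $n=N-\ell$. For every SEM with graph $\mathcal G$ satisfying Assumption 1, we require

$$
d_{\mathrm{TV}}\big((\hat\mu,V_{i_1},\dots,V_{i_n}),\,(\hat\mu,V_1^*,\dots,V_n^*)\big)\le\delta,
$$

where the *ideal sample* $V_1^*,\dots,V_n^*$ is i.i.d. from $P_{\hat\mu}$ given $\hat\mu$. We write $\ell(I,h,\delta)$ for the smallest possible loss, and $\ell_K(I,\delta)$ for its maximum over all $h$ with values in a set of size $K$.

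The extractor chooses $\hat\mu$ because the observational law of a unit is too ambitious a target. In Example 2.1, $n$ draws from that law would contain $2n$ independent $\mathrm{Bern}(p)$ variables, while the data contain only $N$.

## 3 Extraction of I.I.D. Samples

### 3.1 The Extraction Number

**Definition 3.1 (Extraction number).** For a set $H$ of units, let $d_i^H=|\mathcal N_i\setminus H|$ and $\Lambda(H)=\sum_{i\notin H}\sqrt{d_i^H}$. The *extraction number* of $I$ is

$$
\beta(I)=\min_H\big\{|H|+\Lambda(H)^{2/3}\big\}.
$$

A star has $\beta(I)\le1$, although its dependency graph is complete. Call $I$ *$d$-regular* if all in- and out-degrees equal $d\ge1$. Then

$$
(N^2d)^{1/3}/4\le\beta(I)\le(N^2d)^{1/3},
$$

since deleting at most $N/4$ units leaves at least half the edges, and hence $\Lambda(H)\ge N\sqrt d/2$.

### 3.2 Selecting Units by Matching

Given $\bar W$, the rows are independent, and the law of $V_i$ depends only on its *label* $(W_i,X_i)$. It therefore suffices to generate i.i.d. labels and match each to an unused unit. A similar matching underlies the queue-based replay of Mandel et al. (2016). The difficulty here is to generate almost $N$ such labels without knowing $p$ and without exhausting any label.

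Put $\kappa=3/p_0$. The rule uses a set $H$, numbers $\lambda\in(0,1]$ and $t>0$, and discounts $e_i\ge\lambda$ for $i\notin H$. Let

$$
U=\{i\notin H:\kappa e_i<1\},\qquad u_i=1-\kappa e_i,\qquad q_i=\lambda/e_i .
$$

1. **Pilot.** Place each $i\in U$ in a set $J$ independently with probability $q_i$. Let
$$
m(x)=\Big(\sum_{i\in J:\,X_i=x}\frac{u_i}{q_i}-\frac{\kappa t}{\lambda}\Big)_+ .
$$
Take $\hat\mu$ proportional to $m$, or uniform if $m\equiv0$. This step depends only on the treatments in $B=H\cup\bigcup_{i\in J}\mathcal N_i$.
2. **Labels.** Let $W_1^*,\dots,W_n^*$ be the treatments of the first $n$ units outside $B$. Draw $X_1^*,\dots,X_n^*$ independently from $\hat\mu$.
3. **Matching.** For $r=1,\dots,n$, let $i_r$ be the first unused unit with label $(W_r^*,X_r^*)$.

If a step is impossible, the rule returns the first $n$ units.

A rough calculation explains the cube root. In a $d$-regular network, a pilot of size $k$ uses up $kd$ treatments and estimates the feature counts to within $N/\sqrt k$. The two costs balance at $(N^2d)^{1/3}$.

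**Theorem 3.2 (Extraction).** *Let Assumption 1 hold, let $0<\delta\le1/2$ and put $t=\log(14K/\delta)$. For every network, all features and every set $H$,*

$$
\text{i)}\quad \ell(I,h,\delta)\le |H|+\frac7{p_0}\Big\{(KtN)^{1/2}+\big(Kt\,\Lambda(H)^2\big)^{1/3}\Big\},
$$

$$
\text{ii)}\quad \ell(I,h,\delta)\le \frac{80}{p_0}\Big(\frac{Kt\,(N+|I|)}{\delta}\Big)^{1/2}.
$$

Part i) uses the rule above with $e_i=\lambda+(\lambda d_i^H)^{1/2}$. Part ii) uses a larger pilot and replaces the missing treatment labels by synthetic ones. In both cases the output consists of unaltered observed rows. A set $H$ that is optimal up to a constant factor can be found in polynomial time (Remark B.5).

### 3.3 Optimality

**Theorem 3.3 (Lower bound).** *There is a universal $c>0$ such that, for every generic graph, every network, all $K\ge2$ and $\delta\le1/2$,*

$$
\ell_K(I,\delta)\ge\max\big\{\sqrt N/4,\;c\,\beta(I)-\delta N\big\}-1 .
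$$

The proof keeps account of the information about $p$. The selected treatments carry the information of $N-\ell$ Bernoulli variables. The selected features are independent of them, so they can carry only that of the remaining $\ell$. Yet if $\ell$ is small, they track the feature counts of the whole network, which are informative about $p$.

We call extraction *asymptotically lossless* along a sequence of networks $I^N$ if it is possible with $\ell=o(N)$ and $\delta\to0$.

**Corollary 3.4.** *Fix $p_0$.*

i) *Fix $K\ge2$ and $a\ge1$. There are $c',C'>0$ such that, for all large $N$ and every network on $N$ units,*
$$
c'\big(\sqrt N+\beta(I)\big)\le\ell_K(I,N^{-a})\le C'\sqrt{\log N}\,\big(\sqrt N+\beta(I)\big).
$$

ii) *Fix $K\ge 2$. Extraction is asymptotically lossless for all $K$-valued features if and only if $|I^N|=o(N^2)$.*

iii) *Let $X_i$ be the fraction of treated parents, so that $K$ may grow with $N$. Extraction is asymptotically lossless if the average degree $|I^N|/N$ is $o\big((N/\log N)^{2/5}\big)$.*

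The degree condition that Spohn et al. (2023) use for asymptotic normality implies $|I^N|/N=o(N^{1/4})$. It is therefore stronger than the conditions in both ii) and iii).

The features behind Theorem 3.3 are tailored to the network. On regular networks, a feature proposed by Spohn et al. (2023) is already the hardest binary one, up to a logarithmic factor.

**Theorem 3.5 (Regular networks).** *There are universal $c,C,\delta_0>0$ with the following property. Let $I$ be $d$-regular, let $X_i$ indicate that at least half the parents of $i$ are treated, and let $0<\delta\le\delta_0$. Then*

$$
c\,\Psi\le\ell(I,h,\delta)\le\frac{C}{p_0}\sqrt{\log(1/\delta)}\;\Psi,
\qquad
\Psi=\min\Big\{(N^2d)^{1/3},\Big(\frac{Nd}{\delta}\Big)^{1/2}\Big\}.
$$

The loss thus grows like $\delta^{-1/2}$ until $\delta$ falls to $(d/N)^{1/3}$. Any further accuracy costs only a logarithmic factor. Example 2.1 is the case $d=1$: for polynomially small error one must discard about $N^{2/3}$ units, rather than $N/2$.

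## 4 Estimation of Target Treatment Effects

By Definition 2.2, a test or confidence set with error probability at most $\alpha$ under every $P_\mu^{\otimes n}$ has error probability at most $\alpha+\delta$ on the extracted sample. We now give the asymptotic counterpart.

Let $Y$ be an integrable outcome, and let $\theta(w,x)=\mathbb E[Y\mid\mathrm{do}(W=w,X=x)]$ in the generic SEM. The global treatment effect $\tau_N(\pi,\eta)$ is the difference in average expected outcome between i.i.d. $\mathrm{Bern}(\pi)$ and i.i.d. $\mathrm{Bern}(\eta)$ assignment. Under either assignment, $\epsilon_i$, $W_i$ and $X_i$ are independent. The decomposition of Chin (2019) and Spohn et al. (2023) therefore takes the nonparametric form $\tau_N(\pi,\eta)=(\omega^N)^T\theta$, with known weights

$$
\omega^N(w,x)=\frac1N\sum_{i=1}^N\big\{\mathbb P_\pi(W_i=w,X_i=x)-\mathbb P_\eta(W_i=w,X_i=x)\big\}.
$$

**Theorem 4.1 (Asymptotic normality).** *Fix $\mathcal X$ and a generic SEM satisfying Assumption 1. Suppose that*

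i) *$|I^N|=o(N^2)$,*

ii) *the empirical distribution of $X_1,\dots,X_N$ converges in probability to a fixed $\mu_0$, and $\omega^N\to\omega$, and*

iii) *$\hat\theta_n$ is an estimator such that $\sqrt n(\hat\theta_n-\theta)\xrightarrow{d}\mathcal N(0,\Sigma)$ under $P_{\mu_n}^{\otimes n}$ whenever $\mu_n\to\mu_0$.*

*Compute $\hat\theta_n$ on an asymptotically lossless extracted sample, and put $\hat\tau_N=(\omega^N)^T\hat\theta_n$. Then*

$$
\sqrt N\big(\hat\tau_N-\tau_N(\pi,\eta)\big)\xrightarrow{d}\mathcal N(0,\omega^T\Sigma\,\omega).
$$

Condition iii) concerns i.i.d. data only, and the limiting variance is the i.i.d. variance at the full sample size $N$. Spohn et al. (2023) expected the graphical comparison of adjustment sets (Henckel et al., 2022; Rotnitzky and Smucler, 2020) to carry over to networks. For estimators that satisfy iii) and are computed on the extracted sample, it does.

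**Example 4.2.** Let $\mathcal G$ have edges $W\to M\to Y$, $X\to M$, $X\to Y$ and $W\leftarrow C\to Y$, with $C$ hidden. No observed adjustment set is valid, but the front-door formula gives

$$
\theta(w,x)=\sum_m P(m\mid w,x)\sum_{w'}P(w')\,\mathbb E[Y\mid m,w',x].
$$

Suppose the observed variables are finite-valued and $P_{\mu_0}$ is positive. The plug-in estimator then satisfies iii), by the multinomial central limit theorem and the delta method. Under ii), it is thus asymptotically normal on every sequence of networks with $o(N^2)$ edges.

## 5 Discussion

Two quantitative questions remain open: the logarithmic gap in Corollary 3.4, and the trade-off between loss and error on irregular networks when $\delta$ exceeds $\beta(I)/N$. It would also be useful to let continuous covariates spill over, where exact matching is no longer available.

The results have three limitations. First, the features must be known and the structural equations shared. Some bound on the number of feature values is also necessary. If $X_i=i$, selected units never tie, whereas an i.i.d. sample of size $n\gg\sqrt N$ has a tie with high probability.

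Second, extraction does not create overlap. Feature values absent from the network are absent from $\hat\mu$, and effects involving them still need an outcome model.

Third, our constants are conservative, and we have not studied finite-sample performance. The failure probability of Steps 1–3 depends on the SEM only through $p$, so the tuning parameters could be calibrated by simulating treatments alone.

## A Existing and Preparatory Results

Write $p(w)=\mathbb P(W=w)$, and let $N_{wx}$ be the number of units with label $(w,x)$. The first lemma combines the fractional covers of Janson (2004) with the random ordering familiar from the Caro–Wei bound.

**Lemma A.1 (Supply of labels).** *Fix disjoint sets $H$ and $U$, a label $(w,x)$ and $\lambda,t>0$. With probability at least $1-e^{-t}$,*

$$
N_{wx}\ge\sum_{i\in U:\,X_i=x}\Big(p(w)-\frac{\lambda(1+d_i^H)}8\Big)-\frac t\lambda .
$$

*Proof.* Condition on the treatments in $H$, write $d_i=d_i^H$ and put

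$$
\xi_i=\Big[\lambda\big(p(w)-\mathbf 1\{W_i=w\}\big)-\lambda^2(1+d_i)/8\Big]\mathbf 1\{X_i=x\}.
$$

Fix an ordering of the units outside $H$, and reveal their treatments in this order. Let $O$ be the set of $i\in U$ that come after all of $\mathcal N_i\setminus H$. For $i\in O$, the feature $X_i$ is determined before $W_i$ is revealed. Hoeffding's lemma gives $\mathbb E[e^{(1+d_i)\xi_i}\mid\text{past}]\le1$, and hence

$$
\mathbb E\exp\Big\{\sum_{i\in O}(1+d_i)\xi_i\Big\}\le1 .
$$

Under a uniformly random ordering, $i\in U$ lies in $O$ with probability $1/(1+d_i)$. Averaging over orderings and applying Jensen's inequality gives $\mathbb E\exp\{\sum_{i\in U}\xi_i\}\le1$. The claim follows from Markov's inequality. ∎

The next lemma is the shuffling construction of Axelrod et al. (2022). We include its proof for completeness.

**Lemma A.2 (Amplification).** *Let $n\ge2$ and $k\le n/4$. There is a randomized map, not depending on $p\in(0,1)$, that turns $n-k$ i.i.d. $\mathrm{Bern}(p)$ variables into $n$ variables within total variation distance $2k/n$ of $\mathrm{Bern}(p)^{\otimes n}$.*

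*Proof.* Keep the first $a=\lceil n/2\rceil$ inputs and let $\hat p$ be their mean. Among the other $b=n-a$ positions, fill a uniformly random set of size $k$ with $\mathrm{Bern}(\hat p)$ draws, and fill the rest with the remaining inputs. Put $\chi=(\hat p-p)^2/\{p(1-p)\}$, so that $\mathbb E\chi=1/a$.

Given the first block, the likelihood ratio of the second block has second moment $\mathbb E(1+\chi)^Z$ under $\mathrm{Bern}(p)^{\otimes b}$. Here $Z$ is the overlap of two independent random sets of size $k$. The expectation of a convex function of a hypergeometric variable is at most that for the corresponding binomial (Hoeffding, 1963, Theorem 4). The second moment is therefore at most $(1+\chi k/b)^k$.

The conditional Kullback–Leibler divergence is at most the logarithm of this moment, hence at most $\chi k^2/b$. The total divergence is at most $k^2/(ab)\le8k^2/n^2$, and Pinsker's inequality completes the proof. ∎

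For probability mass functions on a finite set, we use the divergence of Le Cam (1986) and its affinity:

$$
\Delta(P,Q)=\sum_z\frac{(P_z-Q_z)^2}{P_z+Q_z},\qquad
A(P,Q)=\sum_z\psi(P_z,Q_z),\qquad
\psi(a,b)=\frac{ab}{a+b},
$$

with $0/0=0$.

**Lemma A.3 (Affinity).**

i) *$A(P,Q)$ does not decrease when the same Markov kernel is applied to $P$ and $Q$.*

ii) *$|A(P,Q)-A(P',Q')|\le d_{\mathrm{TV}}(P,P')+d_{\mathrm{TV}}(Q,Q')$.*

iii) *$A(P,Q)-A(P\otimes\nu,Q\otimes\nu')\ge A(P,Q)^2\,\Delta(\nu,\nu')/2$.*

iv) *If $\nu=\mathrm{Bern}(p)$ and $\nu'=\mathrm{Bern}(p')$ with $p,p'\in[1/4,3/4]$, the left side of iii) is at most $(p-p')^2$.*

*Proof.* The function $\psi$ is concave and homogeneous of degree one, which gives i). It is nondecreasing and 1-Lipschitz in each argument, which gives ii).

Apply the identity $(ar+bs)(br+as)=ab(r-s)^2+(a+b)^2rs$ with $(a,b,r,s)=(P_z,Q_z,\nu_y,\nu'_y)$. Rearranging and summing shows that the left side of iii) equals

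$$
\sum_z\psi(P_z,Q_z)^2\sum_y\frac{(\nu_y-\nu'_y)^2}{P_z\nu_y+Q_z\nu'_y}.
$$

For iii), bound the denominator above by $(P_z+Q_z)(\nu_y+\nu_y')$. The Cauchy–Schwarz inequality gives $\sum_z\psi(P_z,Q_z)^2/(P_z+Q_z)\ge A(P,Q)^2/2$. For iv), bound the denominator below by $(P_z+Q_z)/4$ and use $\psi(a,b)\le(a+b)/4$. ∎

Given subsets $\mathcal K_i\subseteq\mathcal N_i$ of sizes $k_i$, not all empty, define the *majority features* and associated quantities

$$
X_i=\mathbf 1\Big\{\sum_{j\in\mathcal K_i}W_j\ge \frac{k_i}2\Big\},\quad
T=\sum_iX_i,\quad
b_j=\sum_{i:\,j\in\mathcal K_i}k_i^{-1/2},\quad
F=\sum_i\sqrt{k_i}=\sum_jb_j. \tag{1}
$$

**Lemma A.4 (Majority features).** *For every $p\in(0,1)$, we have $\mathrm{Var}_p(T)\le\frac14\sum_jb_j^2$. If $0<v\le1/(4\max_i\sqrt{k_i})$, then $\mathbb E_{1/2+v}T-\mathbb E_{1/2}T\ge vF/4$.*

*Proof.* Conditioning a symmetric function of $k$ i.i.d. variables on $m$ of them multiplies the variance of its Hoeffding component of order $r\ge1$ by $\binom mr/\binom kr\le m/k$ (see also Dembo et al., 2001). The features $X_i$ and $X_{i'}$ are independent given the treatments in $\mathcal K_i\cap\mathcal K_{i'}$. Applying the Cauchy–Schwarz inequality to their conditional expectations gives, for $k_i,k_{i'}\ge1$,

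$$
\mathrm{Cov}_p(X_i,X_{i'})\le\frac{|\mathcal K_i\cap\mathcal K_{i'}|}{4\sqrt{k_ik_{i'}}}.
$$

Summing proves the first claim.

For the second, let $k=k_i\ge1$ and $r=\lfloor(k-1)/2\rfloor$. We use the standard bound $\binom{k-1}r2^{1-k}\ge(2k)^{-1/2}$. At $p=1/2+z$ with $0\le z\le v$,

$$
\frac{d}{dp}\mathbb E_pX_i=k\binom{k-1}{r}p^r(1-p)^{k-1-r}
\ge\sqrt{k/2}\,(1-4z^2)^r(1-2z)
\ge\sqrt{k/2}\cdot\frac78\cdot\frac12\ge\frac{\sqrt k}4 .
$$

Integrate and sum over $i$. ∎

## B Proofs for Section 3

### B.1 Proofs for Section 3.2

Write $d_i=d_i^H$, and put $S=\sum_{i\notin H}e_i$ and $R=\sum_{i\in U}q_id_i$. To cover Corollary 3.4 iii), we allow rare feature values through the following condition.

**(R)** With probability at least $1-\gamma$, some set of at most $K_0\ge1$ values contains the features of all but at most $\rho$ units.

It always holds with $K_0=K$ and $\rho=\gamma=0$.

**Proposition B.1 (Matching).** *Assume (R), and that $\lambda(1+d_i)\le e_i$ for $i\in U$. In Step 2, use any $W_1^*,\dots,W_n^*$ that are generated from $(\bar W,J)$ and independent randomness, and that are i.i.d. $\mathrm{Bern}(p)$ given $(J,W_B)$. Suppose that*

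$$
N>\ell\ge|H|+\rho+(\kappa+1)(S+K_0t/\lambda). \tag{2}
$$

*Then there is an ideal sample such that, with probability at least $1-\gamma-7Ke^{-t}$, Step 3 succeeds, its output equals the ideal sample, and $|B|\le|H|+2R+t/\lambda$.*

*Proof.* We first construct the ideal sample. Let $P^{w,x}$ be the law of $g(\epsilon,x)$ given $f(\epsilon)=w$. Condition on $\bar W$ and on all auxiliary randomness. The rows $V_i$ are then independent with laws $P^{W_i,X_i}$, and the result of Step 3 is determined. If it succeeds, put $V_r^*=V_{i_r}$. Otherwise, draw the $V_r^*$ independently from $P^{W_r^*,X_r^*}$.

In both cases the $V_r^*$ are conditionally independent with laws $P^{W_r^*,X_r^*}$. The pair $(J,W_B)$ determines $\hat\mu$, and given this pair the labels are i.i.d. $\mathrm{Bern}(p)\otimes\hat\mu$. Thus $V^*$ is an ideal sample.

We now bound the failure probability. Let $Z_i=\mathbf 1\{i\in J\}u_i/q_i$, and let $D_{wx}$ be the number of generated labels equal to $(w,x)$. For $i\in U$, both $\lambda Z_i$ and $\lambda d_i$ are at most $e_i<1$. The inequality $e^z\le1+z+z^2$ for $z\le1$ gives

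$$
\mathbb Ee^{\lambda Z_i}\le e^{\lambda u_i(1+e_i)},\qquad
\mathbb Ee^{-\lambda Z_i}\le e^{-\lambda(u_i-e_i)},\qquad
\mathbb Ee^{\lambda d_i\mathbf 1\{i\in J\}}\le e^{2\lambda q_id_i},
$$

and also $\mathbb E[e^{\lambda D_{wx}}\mid J,W_B]\le\exp\{\lambda(1+\lambda)np(w)\hat\mu(x)\}$.

Choose the set $\mathcal X_0$ in (R) as a function of $\bar W$, and put $U_x=\{i\in U:X_i=x\}$. The pilot is independent of $\bar W$. By Markov's inequality and Lemma A.1, each of the following $5K+2$ inequalities therefore fails with probability at most $e^{-t}$:

$$
|B|\le|H|+2R+t/\lambda, \tag{3}
$$

$$
\sum_{x\in\mathcal X_0}\sum_{i\in U_x}Z_i\ge\sum_{x\in\mathcal X_0}\sum_{i\in U_x}\big(1-(\kappa+1)e_i\big)-t/\lambda, \tag{4}
$$

$$
\sum_{i\in U_x}Z_i\le\sum_{i\in U_x}u_i(1+e_i)+t/\lambda\quad\text{for each }x, \tag{5}
$$

$$
D_{wx}\le(1+\lambda)np(w)\hat\mu(x)+t/\lambda\quad\text{for each }(w,x), \tag{6}
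$$

$$
N_{wx}\ge\sum_{i\in U_x}\big(p(w)-e_i/8\big)-t/\lambda\quad\text{for each }(w,x). \tag{7}
$$

Assume that they all hold, together with the event in (R). For $i\notin H\cup U$, the term $1-(\kappa+1)e_i$ is negative. Hence (4) and (2) give

$$
\sum_xm(x)\ge N-|H|-\rho-(\kappa+1)S-(\kappa K_0+1)t/\lambda\ge n,
$$

so that $n\hat\mu(x)\le m(x)$ for all $x$.

If $m(x)=0$, then $D_{wx}=0$. If $m(x)>0$, then (5), (6) and $\lambda\le e_i$ give

$$
D_{wx}\le p(w)\sum_{i\in U_x}(1+e_i)^2(1-\kappa e_i)-\big\{p_0(\kappa-1)-1\big\}\frac t\lambda .
$$

Here $(1+e_i)^2(1-\kappa e_i)\le1-(\kappa-3)e_i$. Moreover, $p_0(\kappa-3)\ge1/8$ and $p_0(\kappa-1)\ge2$. By (7), $D_{wx}\le N_{wx}$ for every label, so Step 3 succeeds. ∎

*Proof of Theorem 3.2 i).* Under (R), put

$$
L=(K_0tN)^{1/2}+\big(K_0t\Lambda(H)^2\big)^{1/3}.
$$

We prove the more general bound

$$
\ell(I,h,\delta+\gamma)\le|H|+\rho+7L/p_0 . \tag{8}
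$$

Let $\ell$ be the integer part of the right side. We may assume $\ell<N$, as discarding all units is always allowed. Then $L<N$, so $K_0t<N$ and $\lambda=K_0t/L\le1$.

Put $e_i=\lambda+\sqrt{\lambda d_i}$. For $i\in U$ we have $\lambda d_i<1$, hence $\lambda(1+d_i)\le e_i$. Also $q_id_i\le\sqrt{\lambda d_i}\le e_i$. Therefore

$$
R\le S\le\lambda N+\sqrt\lambda\,\Lambda(H)\le L .
$$

Since $2(\kappa+1)L\le7L/p_0-1$, condition (2) holds.

The set $B$ is determined by $J$, so the treatments outside $B$ are i.i.d. $\mathrm{Bern}(p)$ given $(J,W_B)$. If there are fewer than $n$ of them, append fictitious independent $\mathrm{Bern}(p)$ variables for the analysis. Proposition B.1 now applies. On its good event $|B|\le|H|+3L\le\ell$, so no fictitious variable is used. Finally, $7Ke^{-t}=\delta/2$, which proves (8). ∎

*Proof of Theorem 3.2 ii).* Take $H=\emptyset$, $K_0=K$, $\rho=\gamma=0$ and

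$$
L=4\{Kt(N+|I|)/\delta\}^{1/2},\quad
\lambda=Kt/L,\quad
e_i=\lambda(1+d_i)+L/N,\quad
\ell=\lceil3(\kappa+1)L\rceil .
$$

Then $\ell\le10L/p_0$. If $\ell>N/2$, discarding all units meets the claimed bound. Otherwise $\lambda\le1$ and $n\ge N/2\ge2$. We have $S\le2L$, so (2) holds, and $R\le\lambda N|I|/L\le\delta N/16$.

Put $k=\lfloor\delta N/8\rfloor\le\delta n/4$. Generate the treatment labels by applying Lemma A.2 to the first $n-k$ treatments outside $B$, padded fictitiously if necessary. Conditionally on $(J,W_B)$, couple these labels, using further independent randomness, to exactly i.i.d. $\mathrm{Bern}(p)$ labels. The two label vectors differ with probability at most $2k/n\le\delta/2$.

Apply Proposition B.1 to the exact labels. Its good event has probability at least $1-\delta/2$. On this event $|B|\le\delta N/8+L\le\delta N/8+\ell$, so $|B|\le k+\ell$ and no padding is used. The total error is at most $\delta$. ∎

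### B.2 Proofs for Section 3.3

We use binary features and SEMs in which $W$ is a $\mathrm{Bern}(p)$ error term, while no other equation or error distribution depends on $p$. Such SEMs exist for every generic graph. The output of an extractor is then obtained from $\bar W$ by a Markov kernel that does not depend on $p$.

Fix an extractor and put $\zeta=\delta+\ell/N$. Let $T=\sum_iX_i$ and $T'=\sum_rX_{i_r}$, so that $T-\ell\le T'\le T$. Let $\nu_p$ be the law of $T'$.

**Lemma B.2 (Information inequality).** *For all $p,p'\in[1/4,3/4]$,*

$$
\Delta(\nu_p,\nu_{p'})\le1280\,\big\{1+N(p-p')^2\big\}\,\zeta .
$$

*Proof.* First let $|p-p'|\le1/(2\sqrt N)$. Write $Q_p^m=\mathrm{Bern}(p)^{\otimes m}$ and $A_m=A(Q_p^m,Q_{p'}^m)$. Since $A_0=1/2$, Lemma A.3 iv) gives $A_n\ge1/4$ and $A_n-A_N\le\ell/(4N)$.

In the ideal sample, the treatments have law $Q_p^n$ and are independent of the features. The law of $(W_{i_1},\dots,W_{i_n},T')$ is therefore within $2\delta$ of $Q_p^n\otimes\nu_p$, and likewise for $p'$. By Lemma A.3 i) and ii),

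$$
A(Q_p^n\otimes\nu_p,\;Q_{p'}^n\otimes\nu_{p'})\ge A_N-4\delta\ge A_n-\frac{\ell}{4N}-4\delta .
$$

Lemma A.3 iii) now gives $\Delta(\nu_p,\nu_{p'})\le128\,\zeta$.

For general $p,p'$, split the interval between them into $\lceil2\sqrt N|p-p'|\rceil$ equal steps. The Hellinger metric $\mathsf H(\nu,\nu')=\|\sqrt\nu-\sqrt{\nu'}\|_2$ satisfies $\mathsf H^2\le\Delta\le2\mathsf H^2$. Its triangle inequality gives

$$
\Delta(\nu_p,\nu_{p'})\le256\,\big(1+2\sqrt N|p-p'|\big)^2\zeta,
$$

and $(1+2z)^2\le5(1+z^2)$. ∎

**Proposition B.3.** *There is a universal $c_1\in(0,1/16)$ with the following property. Consider the features (1), and let $0<v\le1/(4\max_i\sqrt{k_i})$ satisfy $\sum_jb_j^2\le36v^2F^2$. Then every extractor satisfies*

$$
\ell>\frac{vF}{8}\qquad\text{or}\qquad\zeta\ge\frac{c_1}{1+Nv^2}.
$$

*Proof.* Let $p=1/2$, $p'=1/2+v$ and $G=\mathbb E_{p'}T-\mathbb E_pT$. By Lemma A.4, $G\ge vF/4$, and the standard deviation of $T$ is at most $3vF\le12G$ under both parameters.

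Suppose that $\ell\le vF/8$, so that $\ell\le G/2$. Then $\mathbb E_{p'}T'-\mathbb E_pT'\ge G/2$. Under both parameters, $T'-\mathbb E_pT$ has $L^2$ norm at most $\ell+12G+G\le14G$. The Cauchy–Schwarz inequality gives

$$
\frac{G^2}4\le\Big(\sum_y(y-\mathbb E_pT)\{\nu_{p'}(y)-\nu_p(y)\}\Big)^2\le2(14G)^2\,\Delta(\nu_p,\nu_{p'}).
$$

Thus $\Delta(\nu_p,\nu_{p'})\ge1/1568$. Lemma B.2 gives the claim with $c_1=(1280\cdot1568)^{-1}$. ∎

It remains to find suitable majority features in an arbitrary network.

**Lemma B.4 (Packing).** *Let $s\ge1$ be an integer with $3s\le\beta(I)$. There are subsets $\mathcal K_i\subseteq\mathcal N_i$ with $k_i\le s$ for all $i$, $b_j\le2\sqrt s$ for all $j$, and $F\ge s^{3/2}$.*

*Proof.* Start with all $\mathcal K_i$ empty and process the units in turn. Call $j$ *saturated* once its current value $b_j$ is at least $\sqrt s$. Let $\mathcal K_i$ consist of $s$ unsaturated parents of $i$, or of all of them if there are fewer. Each step increases $b_j$ by at most one, so $b_j\le\sqrt s+1\le2\sqrt s$ at the end.

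Suppose that $F<s^{3/2}$. By the two expressions for $F$ in (1), fewer than $s$ units are saturated, and fewer than $s$ units have $k_i=s$. Let $H$ consist of the units of both kinds. For $i\notin H$ we have $\mathcal N_i\setminus H\subseteq\mathcal K_i$, so $\Lambda(H)\le F$. Hence $|H|+\Lambda(H)^{2/3}<3s$, a contradiction. ∎

**Remark B.5.** The same procedure finds a nearly optimal $H$. Splitting the sum $F$ according to an optimal set shows that $F\le3\sqrt s\,\beta(I)+\beta(I)^{3/2}$, which is less than $s^{3/2}$ when $s\ge4\beta(I)$. Trying $s=1,\dots,4N$ therefore yields a set with $|H|+\Lambda(H)^{2/3}\le12\beta(I)+3$.

*Proof of Theorem 3.3.* We first prove the bound involving $\beta(I)$, with $c=c_1/12$. It is trivial if $\beta(I)<3$. Otherwise put $s=\lfloor\beta(I)/3\rfloor$, so that $\beta(I)/6\le s\le N$. Take the sets from Lemma B.4 and $v=1/(4\sqrt s)$. Then

$$
\sum_jb_j^2\le2\sqrt s\,F\le2F^2/s\le36v^2F^2 .
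$$

By Proposition B.3, either $\ell>s/32$ or $\zeta\ge c_1s/(2N)$. In both cases $\ell+\delta N\ge c_1s/2\ge c\,\beta(I)$.

For the other bound, we may assume $N\ge16$ and $\ell\le N/8$. Take $X_i=\mathbf 1\{i\le N/2\}$. Then $T'$ lies in a fixed set of $\ell+1$ integers $y$, each with $y\ge N/4$ and $n-y\ge N/4$. In the ideal sample, the feature count is a mixture of binomial variables with $n$ trials. By Stirling's bounds, any such binomial gives $y$ probability at most

$$
\Big(\frac{n}{2\pi y(n-y)}\Big)^{1/2}\le\frac2{\sqrt N}.
$$

Hence $1/2\le1-\delta\le2(\ell+1)/\sqrt N$. ∎

*Proof of Corollary 3.4.* Part i) combines Theorem 3.2 i), at an optimal $H$, with Theorem 3.3.

For ii), the Cauchy–Schwarz inequality gives $\Lambda(\emptyset)^2\le N|I|$. If $|I^N|=o(N^2)$, Theorem 3.2 i) gives loss $o(N)$ when $\delta\to0$ slowly enough. Conversely, $\beta(I)\le N$, and for an optimal $H$,

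$$
|I|\le2N|H|+\sqrt N\,\Lambda(H)\le2N\beta(I)+\sqrt N\,\beta(I)^{3/2}\le3N\beta(I).
$$

If extraction is asymptotically lossless for the features used in Theorem 3.3, then $\beta(I^N)=o(N)$, and hence $|I^N|=o(N^2)$.

For iii), put $X_i=0$ when $i$ has no parents, so that $K\le N^2$. Fix $a\in(0,1/2)$, and write $d_i=|\mathcal N_i|$, $\bar d=|I|/N$ and $D=(1+\bar d)/a$. At most $aN$ units have $d_i>D$.

Call $i$ *atypical* if its number of treated parents differs from $pd_i$ by more than $\sqrt{d_i}/a$. By Chebyshev's inequality, this has probability at most $a^2$. By Markov's inequality, at most $aN$ units are atypical with probability at least $1-a$. Thus (R) holds with

$$
\gamma=a,\qquad\rho=2aN,\qquad K_0=(D+1)(2\sqrt D/a+1).
$$

Apply (8) with $H=\emptyset$ and $\delta=a$. Since $t=O(\log N)$ and $(1+\bar d)^{5/2}\log N=o(N)$,

$$
L/N\le(K_0t/N)^{1/2}+(K_0t\bar d/N)^{1/3}\to0 .
$$

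The loss is at most $2aN+o(N)$ and the error at most $2a$. Let $a\to0$ slowly. ∎

*Proof of Theorem 3.5.* The upper bound follows from the two parts of Theorem 3.2, with $K=2$, $H=\emptyset$, $\Lambda(\emptyset)^2=N^2d$ and $|I|=Nd$.

For the lower bound, take $\delta_0=c_1/4$. Since $\Psi\le N$, we may assume $32\ell\le N$. The features have the form (1) with $\mathcal K_i=\mathcal N_i$, $F=N\sqrt d$ and $\sum_jb_j^2=Nd$. Put

$$
s=\max\{32\ell,\sqrt{Nd}\}\le N,\qquad v=\frac{s}{4N\sqrt d}.
$$

The conditions of Proposition B.3 hold, and its first alternative, $\ell>s/32$, is false. Therefore

$$
\delta+\frac\ell N\ge\frac{c_1Nd}{2s^2}.
$$

If $s=\sqrt{Nd}$, this gives $\ell\ge c_1N/4$. Otherwise $\ell^2\delta+\ell^3/N\ge c_1Nd/2048$. One of the two terms on the left is at least half the right side, which gives $\ell\ge c\,\Psi$. ∎

## C Proofs for Section 4

*Proof of Theorem 4.1.* An asymptotically lossless extractor exists by Corollary 3.4 ii). The empirical distribution of the selected features is within total variation distance $\ell/N\to0$ of that of all features. In the ideal sample, it is also within $O_P(n^{-1/2})$ of $\hat\mu$. Since $\delta\to0$, Condition ii) implies that $\hat\mu\to\mu_0$ in probability.

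Let $\varphi$ be bounded and continuous, let $Z\sim\mathcal N(0,\Sigma)$, and let $\Phi_n(\mu)$ be the expectation of $\varphi(\sqrt n(\hat\theta_n-\theta))$ under $P_\mu^{\otimes n}$. For every $a>0$, there is a neighborhood of $\mu_0$ on which $|\Phi_n-\mathbb E\varphi(Z)|<a$ for all large $n$. Otherwise some sequence $\mu_n\to\mu_0$ would violate Condition iii). Hence $\mathbb E\Phi_n(\hat\mu)\to\mathbb E\varphi(Z)$.

On the extracted sample, the expectation of $\varphi(\sqrt n(\hat\theta_n-\theta))$ differs from $\mathbb E\Phi_n(\hat\mu)$ by at most $2\delta\|\varphi\|_\infty$. Thus $\sqrt n(\hat\theta_n-\theta)\xrightarrow{d}Z$ on the network. Since $n/N\to1$ and $\omega^N\to\omega$, Slutsky's theorem completes the proof. ∎
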